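\documentclass[fleqn,10pt,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{The Douglas-Rachford Algorithm for a Strongly and a Weakly Convex Function: Sharp Conditions With and Without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unmodified Douglas-Rachford algorithm, with step-size $\alpha$ and relaxation $\lambda$, for the sum of a $\rho$-weakly convex penalty and an $s$-strongly convex function, where $s\geq\rho$. Bayram and Selesnick proved convergence for $0<\lambda<1$ when the strongly convex function has a $\sigma$-Lipschitz gradient and $\alpha\leq 1/\sqrt{\sigma\rho}$. We show that smoothness is not needed: the algorithm converges whenever $\alpha<(1-\lambda)/\rho$, even if $s=\rho$. More generally, for every $\sigma\leq\infty$ we find the exact set of convergent parameters $(\alpha,\lambda)$ with $\lambda<3/2$. If $\sigma\geq 4s$, we find the whole set. We also obtain convergence rates. Finally, we construct a periodic orbit which shows that the same description can fail when $\lambda$ is close to $2$.
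\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eqn:problem}
\min_{x\in\R^d}\ \bigl\{h(x)=f(x)+g(x)\bigr\},
\end{equation}
where $f,g:\R^d\to\R\cup\{\infty\}$ are proper and lower semicontinuous. In sparse estimation, one often chooses a non-convex penalty $g$ to reduce bias, and relies on the curvature of the data term $f$ to keep $h$ convex. This paper asks for which parameters the Douglas-Rachford algorithm solves every problem of this kind.

\subsection*{The Algorithm and the Known Condition}
\begin{defn}
For $\alpha>0$, the proximity operator and the reflection of $f$ are
\begin{equation}
J_{\alpha f}(z)=\arg\min_x\ \frac{1}{2\alpha}\|x-z\|^2+f(x),\qquad U_f=2J_{\alpha f}-I,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.
\end{defn}

For a relaxation parameter $\lambda>0$, the two orderings of the algorithm are
\begin{subequations}\label{eqn:DR}
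\begin{align}
z^{n+1}&=(1-\lambda)\,z^n+\lambda\,U_f U_g(z^n),\label{eqn:DRa}\\
z^{n+1}&=(1-\lambda)\,z^n+\lambda\,U_g U_f(z^n).\label{eqn:DRb}
\end{align}
\end{subequations}
The classical method has $\lambda=1/2$, and the Peaceman-Rachford method has $\lambda=1$. If $f$ and $g$ are convex, any $\alpha>0$ and $0<\lambda<1$ may be used \cite{LM,EB}. We work with the following class.

\begin{defn}\label{def:class}
Let $0<\rho\leq s<\infty$ and $s\leq\sigma\leq\infty$. We write $(f,g)\in\F(\rho,s,\sigma)$ if
\begin{enumerate}[(i)]
\item $g$ is $\rho$-weakly convex, that is, $\tilde g=g+\frac{\rho}{2}\|\cdot\|^2$ is convex;
\item $f-\frac{s}{2}\|\cdot\|^2$ is convex;
\item when $\sigma<\infty$, $f$ is differentiable on $\R^d$ and $\nabla f$ is $\sigma$-Lipschitz;
\item $0\in\partial f(x)+\partial g(x)$ for some $x$, where $\partial g=\partial\tilde g-\rho I$.
\end{enumerate}
\end{defn}

Thus $\sigma=\infty$ means that no smoothness is assumed. If one of $f$, $g$ is finite everywhere, then by the convex sum rule (iv) just says that $h$ has a minimizer. Throughout the paper $0<\alpha<1/\rho$, which is the range in which $J_{\alpha g}$ is well defined for every $\rho$-weakly convex $g$. Our starting point is the main result of Bayram and Selesnick.

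\begin{prop}\cite{BS}\label{prop:BS}
Suppose $(f,g)\in\F(\rho,\rho,\sigma)$ with $\sigma<\infty$, and $f$ is twice differentiable. If $\alpha\leq1/\sqrt{\sigma\rho}$ and $0<\lambda<1$, then \eqref{eqn:DRa} converges to a point $z^*$ for which $J_{\alpha g}(z^*)$ minimizes $h$. The same holds for \eqref{eqn:DRb}, with $J_{\alpha f}(z^*)$.
\end{prop}

\subsection*{A Sharp Condition}
The step-sizes allowed by Prop.~\ref{prop:BS} shrink to zero as $\sigma$ grows, and a non-smooth $f$ is excluded. The algorithm itself has neither limitation. Let
\begin{equation}\label{eqn:Lambda}
\Lambda=\min\{\Lambda_1,\Lambda_2\},\qquad \Lambda_1=1+\alpha s,\qquad \Lambda_2=1+\frac{1-\alpha^2\sigma\rho}{\alpha(\sigma-\rho)},
\end{equation}
with the limiting values $\Lambda_2=1-\alpha\rho$ for $\sigma=\infty$ and $\Lambda_2=\infty$ for $\sigma=\rho$. Our main result is the following.

\begin{prop}\label{prop:main}
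Let $0<\alpha<1/\rho$ and $\lambda>0$.
\begin{enumerate}[(a)]
\item Suppose $\lambda<\Lambda$ and
\begin{equation}\label{eqn:side}
\lambda<\max\{3/2,\ 2-\alpha\rho\}.
\end{equation}
Then for every $(f,g)\in\F(\rho,s,\sigma)$ and every $z^0$, the sequence \eqref{eqn:DRa} converges to a point $z^*$ for which $J_{\alpha g}(z^*)$ minimizes $h$. The same holds for \eqref{eqn:DRb}, with $J_{\alpha f}(z^*)$.
\item If $\lambda\geq\Lambda$, there is a pair in $\F(\rho,s,\sigma)$ for which neither sequence converges from any $z^0\neq0$.
\item If $\sigma\geq4s$, then $\lambda<\Lambda$ implies \eqref{eqn:side}.
\end{enumerate}
In particular, if $\lambda<3/2$ or $\sigma\geq 4s$, the algorithm converges on the whole class if and only if $\lambda<\Lambda$.
\end{prop}

For the range $0<\lambda<1$ of Prop.~\ref{prop:BS}, we can solve $\lambda<\Lambda$ for $\alpha$. The algorithm converges on the whole class if and only if
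\begin{equation}\label{eqn:alphastar}
\alpha<\alpha^*=\frac{(1-\lambda)(\sigma-\rho)+\sqrt{(1-\lambda)^2(\sigma-\rho)^2+4\sigma\rho}}{2\sigma\rho},
\end{equation}
where $\alpha^*=(1-\lambda)/\rho$ for $\sigma=\infty$. For $\rho<\sigma<\infty$, $\alpha^*$ exceeds both $1/\sqrt{\sigma\rho}$ and $(1-\lambda)/\rho$. For example, the classical method converges for all $\alpha<1/(2\rho)$, whether or not $f$ is smooth.

The larger range comes with convergence rates.

\begin{prop}\label{prop:speed}
Under the hypotheses of Prop.~\ref{prop:main}(a), both sequences in \eqref{eqn:DR} satisfy the following.
\begin{enumerate}[(a)]
\item $\|z^{n+1}-z^n\|^2=o(1/n)$.
\item If $s>\rho$ and $\sigma<\infty$, then $\|z^n-z^*\|\leq C\mu^n\|z^0-z^*\|$, where $C$ and $\mu<1$ depend only on $\rho,s,\sigma,\alpha,\lambda$.
\end{enumerate}
\end{prop}

Condition \eqref{eqn:side} matters only when a very well conditioned problem is heavily over-relaxed. Even so, it cannot simply be deleted.

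\begin{prop}\label{prop:cycle}
There is a $\lambda_0\in(1,2)$ with the following property. Let $\lambda_0<\lambda<2$, $\alpha=\sigma=1$ and $\lambda-1<\rho=s<1$. Then $\lambda<\Lambda$, but each iteration in \eqref{eqn:DR} has an orbit of period six for some pair in $\F(\rho,s,\sigma)$ on $\R^5$.
\end{prop}

\subsection*{Related Work and Contribution}
Guo, Han and Yuan \cite{GHY} removed the smoothness assumption in the case $s>\rho$. For that case, the operator-theoretic analyses in \cite{DP}, \cite[Cor.~5.9]{BDP} and \cite{GM} give the condition $\lambda<1-\alpha\rho\,s/(s-\rho)$, and \cite{EPLP} extends it to semimonotone operators. This range vanishes as $s\downarrow\rho$. Prop.~\ref{prop:main} replaces it by the larger and exact range $\lambda<1-\alpha\rho$. The case $s=\rho$ was studied by Guo and Han \cite{GH}, again with a Lipschitz gradient (see \cite[Rem.~5.5]{DP}). For non-smooth $f$, this case is handled in \cite{BS,DP} by changing the algorithm. A primal-dual method for strongly plus weakly convex sums is analyzed in \cite{MSMC}. The results of \cite{LP,TP} allow a general non-convex $g$, but need a smooth $f$ and $\alpha<1/\sigma$. For convex $g$, Giselsson and Boyd \cite{GB} found the sharp relaxation range, which is \eqref{eqn:Lambda} with $\rho=0$.

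The closest work in technique concerns convex pairs. Nilsson, {\AA}kerman and Giselsson \cite{NAG} found the exact parameter range of an extended Douglas-Rachford method that uses two different step-sizes, and Santamaria \cite{San} proved a last-iterate rate for it. We show that for $\lambda<1$, the iterations \eqref{eqn:DR} can be rewritten as that method, in a way that also takes $\sigma$ into account. Given this reduction, the cases $\lambda<1$ of Prop.~\ref{prop:main}(a) and Prop.~\ref{prop:speed}(a) could be deduced from \cite[Thm.~3.3]{NAG} and \cite[Thm.~1]{San}. Our contribution in that range is the reduction and the exact bound \eqref{eqn:alphastar}. We include short direct proofs to keep the paper self-contained.

The range $\lambda\geq1$ is outside the parameter region of \cite{NAG,San}. Averagedness arguments such as those in \cite{BDP,GM,BRT} reach only part of it (see Section~\ref{sec:discussion}). We treat it with two coupled energy inequalities, one for the iterates and one for their increments. Combining subgradient inequalities from different time steps is an idea from control theory \cite{ZF}, brought to optimization in \cite{LRP}. To our knowledge, the thresholds \eqref{eqn:Lambda} and \eqref{eqn:alphastar} for $\rho>0$ have not appeared before.

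\subsection*{Outline}
Section~\ref{sec:main} proves Prop.~\ref{prop:main}. The rates are derived in Section~\ref{sec:speed}, and the periodic orbit is constructed in Section~\ref{sec:cycle}. Section~\ref{sec:outlook} states what remains open.

\section{The Range of Convergence (Proof of Prop.~\ref{prop:main})}\label{sec:main}
Let $T$ be either $U_fU_g$ or $U_gU_f$. For $\alpha>1/\sqrt{\sigma\rho}$, $T$ can expand distances, so the Krasnosel'ski\u{\i}-Mann argument of \cite{BS} is not available. We use instead that the reflections are gradients. The plan is to
\begin{enumerate}[(i)]
\item rescale the two factors of $T$ into one of two normal forms;
\item derive a quadratic identity for each form;
\item sum these identities along the iterates, using subgradient inequalities.
\end{enumerate}

\subsection{Slopes of the Reflections}
\begin{defn}
A map $R:\R^d\to\R^d$ \emph{has slopes in} $[\ell,L]$ if $R=\nabla\varphi$, where $\varphi-\frac{\ell}{2}\|\cdot\|^2$ and $\frac{L}{2}\|\cdot\|^2-\varphi$ are convex. It has slopes in an open or half-open interval if it has slopes in a compact subinterval.
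\end{defn}

If $R$ has slopes in an interval $\mathcal I$ and $k\neq0$, then $kR$ and $R(k\,\cdot)$ have slopes in $k\mathcal I$. Translating the argument or the value of $R$ does not change its slopes.

We use the following standard fact \cite[Thm.~18.15]{BC}. For a proper lower semicontinuous convex $\psi$ with conjugate $\psi^*$, and $\beta>0$,
\begin{equation}\label{eqn:duality}
\psi\text{ has a $\beta$-Lipschitz gradient}
\iff \psi\text{ is finite and }\tfrac{\beta}{2}\|\cdot\|^2-\psi\text{ is convex}
\iff \psi^*-\tfrac{1}{2\beta}\|\cdot\|^2\text{ is convex}.
\end{equation}

\begin{lem}\label{lem:slopes}
Suppose $R$ has slopes in $[\ell,L]$ with $\ell<L$, and $R(0)=0$. Put $X=R-\ell I$ and $P=LI-R$.
\begin{enumerate}[(a)]
\item $R$ is Lipschitz, and there is a proper convex $G$ with $P(z)\in\partial G(X(z))$ for all $z$. In particular, $\ip{P(z)-P(z')}{X(z)-X(z')}\geq0$ for all $z,z'$.
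\item If $R$ has slopes in $(\ell,L]$, then $\ip{P(z)}{X(z)}\geq\varepsilon\|P(z)\|^2$.
\item If $R$ has slopes in $(\ell,L)$, then $\ip{P(z)}{X(z)}\geq\varepsilon\|z\|^2$.
\end{enumerate}
The constants $\varepsilon>0$ depend only on $\ell$, $L$ and the compact subinterval.
\begin{proof}
(a) Apply \eqref{eqn:duality} to $\psi=\varphi-\frac{\ell}{2}\|\cdot\|^2$ and $\beta=L-\ell$. Then $X=\nabla\psi$ is $\beta$-Lipschitz and $G=\beta\psi^*-\frac12\|\cdot\|^2$ is convex. Since $z\in\partial\psi^*(X(z))$, we get $P(z)=\beta z-X(z)\in\partial G(X(z))$.

(b) Let $R$ have slopes in $[\ell',L]$ with $\ell<\ell'<L$. Put $X'=R-\ell'I$ and $\varepsilon=(\ell'-\ell)/(L-\ell')$. Then $X=(1+\varepsilon)X'+\varepsilon P$, and $\ip{P(z)}{X'(z)}\geq0$ by (a).

(c) Let the slopes be at most $L'<L$. Then $P-(L-L')I$ is monotone, so $\|P(z)\|\geq(L-L')\|z\|$. Now use (b).
\end{proof}
\end{lem}

Define
\begin{equation}
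a=\frac{1-\alpha\sigma}{1+\alpha\sigma},\qquad b=\frac{1-\alpha s}{1+\alpha s},\qquad c=\frac{1+\alpha\rho}{1-\alpha\rho},\qquad A=\frac{2}{\lambda}-1,
\end{equation}
with $a=-1$ if $\sigma=\infty$. We have $-1\leq a\leq b$, $c>1$ and $bc\leq1$, and $bc<1$ if $s>\rho$. Direct computation gives $1+b=2/\Lambda_1$ and $1-ac=2/\Lambda_2$. Therefore
\begin{equation}\label{eqn:equiv}
\lambda<\Lambda\iff b<A\ \text{ and }\ -ac<A.
\end{equation}

\begin{lem}\label{lem:refl}
If $(f,g)\in\F(\rho,s,\sigma)$, then $U_f$ has slopes in $[a,b]$ and $U_g$ has slopes in $[-1,c]$.
\begin{proof}
The operator $J_{\alpha f}$ is the gradient of the conjugate of $\alpha f+\frac12\|\cdot\|^2$. The latter function is $(1+\alpha s)$-strongly convex, and has a $(1+\alpha\sigma)$-Lipschitz gradient if $\sigma<\infty$. By \eqref{eqn:duality}, $J_{\alpha f}$ has slopes in $[(1+\alpha\sigma)^{-1},(1+\alpha s)^{-1}]$. In the same way, $J_{\alpha g}$ has slopes in $[0,(1-\alpha\rho)^{-1}]$. Multiply by two and subtract the identity.
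\end{proof}
\end{lem}

\subsection{Two Normal Forms}
\begin{lem}\label{lem:normal}
Under the hypotheses of Prop.~\ref{prop:main}(a), there are $D\in(0,1]$ and a factorization $T=R_2R_1$ such that, with $r=(1-D)/(1+D)$, the following hold.
\begin{enumerate}[(a)]
\item If $\lambda<1$, then $R_1$ has slopes in $[-D,1]$, $R_2$ has slopes in $[-1/D,1]$, and $0<r<1-\lambda$.
\item If $\lambda\geq1$, then $R_1$ has slopes in $(-D,1]$, $R_2$ has slopes in $(-A,\theta]$ with $\theta=A/D\in(0,1]$, and $0\leq r<2-\lambda$.
\end{enumerate}
If $s>\rho$ and $\sigma<\infty$, one of the two factors has slopes in the interior of its interval.
\begin{proof}
By Lemma~\ref{lem:refl}, $U_g/c$ has slopes in $[-1/c,1]$ and $cU_f$ has slopes in $[ac,bc]$. For $T=U_fU_g$ we take $R_1=U_g/c$ and $R_2=U_f(c\,\cdot)$. For $T=U_gU_f$ we take $R_1=kU_f$ and $R_2=U_g(\cdot/k)$, with $k$ chosen below.

(a) Here $A>1$. If $\sigma=\infty$, let $D=1/c$, so that $1/D=-ac<A$ by \eqref{eqn:equiv}. If $\sigma<\infty$, then $-ac<c$, and by \eqref{eqn:equiv} we can choose $D$ with
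\[
\max\{1,-ac\}<1/D<\min\{c,A\}.
\]
In both cases $[-1/c,1]\subset[-D,1]$ and $[ac,bc]\subset[-1/D,1]$. Also $1<1/D<A$, which is equivalent to $0<r<1-\lambda$. This settles $U_fU_g$. For $U_gU_f$ take $k=-cD$, and note that multiplication by $-D$ maps $[-1/D,1]$ onto $[-D,1]$.

(b) Here $0<A\leq1$. If $A>1/c$, let $D=A$, so that $bc\leq1=\theta$. If $A\leq1/c$, we use $bc<Ac$ from \eqref{eqn:equiv} to choose $D\in(1/c,1)$ so close to $1/c$ that $bc<A/D=\theta$. In both cases $[-1/c,1]\subset(-D,1]$ and $[ac,bc]\subset(-A,\theta]$. Since $D\geq\max\{A,1/c\}$, we have $\theta\leq1$ and
\[
r\leq\min\{\lambda-1,\ \alpha\rho\}<2-\lambda,
\]
where the last inequality is \eqref{eqn:side}. This settles $U_fU_g$. For $U_gU_f$ take $k=c/\theta$, and note that $(-A,\theta]=\theta\cdot(-D,1]$.

Finally, if $s>\rho$ and $\sigma<\infty$, then each of these choices places $[ac,bc]$ in the interior of the interval that contains it.
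\end{proof}
\end{lem}

\subsection{Two Quadratic Identities}
Given vectors $z,u,w$, we set
\begin{equation}\label{eqn:coords}
x=u+Dz,\qquad p=z-u,\qquad
(y,q)=\begin{cases}(w+u/D,\ u-w),&\text{if }\lambda<1,\\ (w+Au,\ \theta u-w),&\text{if }\lambda\geq1.\end{cases}
\end{equation}
If $u=R_1(z)$ and $w=R_2(u)$, then $(x,p)$ and $(y,q)$ are the values of the maps $(X,P)$ of Lemma~\ref{lem:slopes} for $R_1$ and $R_2$. Our basic energy is
\begin{equation}
H(z,p)=\frac{1+D}{2}\|z\|^2-\frac r2\|p\|^2=\frac{D(1+D)}{2}\|z\|^2+\frac r2\|x\|^2+r\ip{p}{x}.
\end{equation}
The two expressions agree because $x+p=(1+D)z$ and $r(1+D)=1-D$. They show that
\begin{equation}\label{eqn:Hbounds}
\frac{D(1+D)}{2}\|z\|^2\leq H(z,p)-r\kappa\leq\frac{1+D}{2}\|z\|^2\qquad\text{whenever }0\leq\kappa\leq\ip{p}{x}.
\end{equation}

\begin{lem}\label{lem:id}
Let $z,u,w,u^+$ be arbitrary vectors and $z^+=(1-\lambda)z+\lambda w$. Define $x^+,p^+$ from $z^+,u^+$ as in \eqref{eqn:coords}, and write $H=H(z,p)$, $H^+=H(z^+,p^+)$. If $\lambda<1$, then
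\begin{multline}\label{eqn:idA}
H^+-H+(\lambda+r)\ip{p}{x}-r\ip{p}{x^+}+\lambda D\ip{q}{y}\\
=-\frac r2\|p^+-p\|^2-\frac{(1+D)(1-r-\lambda)}{2\lambda}\|z^+-z\|^2.
\end{multline}
If $\lambda\geq1$, then
\begin{multline}\label{eqn:idB}
H^+-H+(2-\lambda+r)\ip{p}{x}+r\ip{p}{x^+}+\frac{\lambda}{\theta}\ip{q}{y}\\
=-\frac r2\|p^++p\|^2-\frac{1-\theta}{2\theta}\|z^++z\|^2.
\end{multline}
\begin{proof}
For either choice of sign, put $v=z\pm z^+$. We have
\begin{align*}
2\ip{v}{z}&=\|v\|^2+\|z\|^2-\|z^+\|^2,\\
(1-D)\,v&=r(x\pm x^+)+r(p\pm p^+),\\
2\ip{p\pm p^+}{p}&=\|p\pm p^+\|^2+\|p\|^2-\|p^+\|^2.
\end{align*}
Since $x+Dp=(1+D)z-(1-D)p$, these give
\begin{equation}\label{eqn:common}
\ip{v}{x+Dp}=H-H^++\frac{1+D}{2}\|v\|^2-r\ip{p}{x\pm x^+}-\frac r2\|p\pm p^+\|^2.
\end{equation}

Let $\lambda<1$ and $e=z-w$. Then $q=e-p$ and $Dy=x-De$, so that $\ip{p}{x}+D\ip{q}{y}=\ip{e}{x+Dp}-D\|e\|^2$. With $v=z-z^+=\lambda e$, this reads
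\[
\lambda\ip{p}{x}+\lambda D\ip{q}{y}=\ip{v}{x+Dp}-\frac{D}{\lambda}\|v\|^2.
\]
Substituting \eqref{eqn:common} and using $2D=(1+D)(1-r)$ gives \eqref{eqn:idA}.

Let $\lambda\geq1$. Since $A=\theta D$, the terms in $\|u\|^2$ cancel in the following sum, and
\[
\theta A\ip{p}{x}+\ip{q}{y}=\ip{Az+w}{Az-w+\theta(1-D)u}.
\]
With $v=z+z^+=\lambda(Az+w)$, the second vector on the right is $\theta(x+Dp)-v/\lambda$. Multiplying by $\lambda/\theta$, we obtain
\[
(2-\lambda)\ip{p}{x}+\frac{\lambda}{\theta}\ip{q}{y}=\ip{v}{x+Dp}-\frac{1}{\lambda\theta}\|v\|^2.
\]
Substituting \eqref{eqn:common} and using $2/\lambda=1+\theta D$ gives \eqref{eqn:idB}.
\end{proof}
\end{lem}

By Lemma~\ref{lem:normal}, both right-hand sides are non-positive. The relations assumed in Lemma~\ref{lem:id} are linear, so the identities apply to differences of iterates as well as to iterates.

\subsection{A Bound Along the Iterates}
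Let $\bar z$ be a fixed point of $T$ and $\bar u=R_1(\bar z)$. Replace $R_1$ by $R_1(\bar z+\cdot)-\bar u$, $R_2$ by $R_2(\bar u+\cdot)-\bar z$, and $z^n$ by $z^n-\bar z$. Then $R_1(0)=R_2(0)=0$ and the algorithm reads
\begin{equation}
u^n=R_1(z^n),\qquad w^n=R_2(u^n),\qquad z^{n+1}=(1-\lambda)z^n+\lambda w^n.
\end{equation}
Define $x^n,p^n,y^n,q^n$ by \eqref{eqn:coords}. By Lemma~\ref{lem:slopes}(a) applied to $R_2$,
\begin{equation}\label{eqn:mono}
\ip{q^n}{y^n}\geq0,\qquad\ip{q^j-q^i}{y^j-y^i}\geq0.
\end{equation}
By the same lemma applied to $R_1$, there is a convex $G$ with $p^n\in\partial G(x^n)$ and $0\in\partial G(0)$. We normalize $G(0)=0$. The subgradient inequality gives
\begin{equation}\label{eqn:G}
0\leq G(x^n)\leq\ip{p^n}{x^n},\qquad \gamma_{i,j}:=G(x^j)-G(x^i)-\ip{p^i}{x^j-x^i}\geq0.
\end{equation}
Expanding the definition of $\gamma$, we find
\begin{equation}\label{eqn:four}
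\ip{p^j-p^i}{x^l-x^k}=\gamma_{i,l}+\gamma_{j,k}-\gamma_{i,k}-\gamma_{j,l}.
\end{equation}
In particular, $\ip{p^j-p^i}{x^j-x^i}=\gamma_{i,j}+\gamma_{j,i}$. We write
\[
H_n=H(z^n,p^n),\qquad H_{n,m}=H(z^{n+m}-z^n,\ p^{n+m}-p^n).
\]
The letter $C$ denotes constants that depend only on $\rho,s,\sigma,\alpha,\lambda$.

\begin{prop}\label{prop:bound}
Under the hypotheses of Prop.~\ref{prop:main}(a), with the origin at any fixed point of $T$,
\begin{equation}\label{eqn:bound}
\sup_n\|z^n\|^2+\sum_{n=0}^\infty\Bigl(\|z^{n+1}-z^n\|^2+\ip{p^n}{x^n}+\ip{q^n}{y^n}\Bigr)\leq C\|z^0\|^2.
\end{equation}
\begin{proof}
\emph{The case $\lambda<1$.} Let $W_n=H_n-rG(x^n)$. Since $\ip{p^n}{x^n-x^{n+1}}\geq G(x^n)-G(x^{n+1})$, identity \eqref{eqn:idA} gives
\[
W_{n+1}+\lambda\ip{p^n}{x^n}+\lambda D\ip{q^n}{y^n}+\frac{(1+D)(1-r-\lambda)}{2\lambda}\|z^{n+1}-z^n\|^2\leq W_n.
\]
All coefficients are positive. By \eqref{eqn:Hbounds} and \eqref{eqn:G}, $W_n$ lies between two positive multiples of $\|z^n\|^2$. Summing over $n$ gives \eqref{eqn:bound}.

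\emph{The case $\lambda\geq1$.} The cross term now has the opposite sign and does not telescope. Write $\gamma_n=\gamma_{n,n+1}$. By \eqref{eqn:G},
\[
\ip{p^n}{x^{n+1}}=\bigl(\ip{p^n}{x^n}-G(x^n)\bigr)+G(x^{n+1})-\gamma_n\geq-\gamma_n.
\]
Hence \eqref{eqn:idB} gives
\begin{equation}\label{eqn:first}
H_{n+1}+(2-\lambda+r)\ip{p^n}{x^n}+\frac{\lambda}{\theta}\ip{q^n}{y^n}\leq H_n+r\gamma_n.
\end{equation}
To control the errors $\gamma_n$, we apply \eqref{eqn:idB} a second time, to the increments of the sequences. By \eqref{eqn:four},
\[
\ip{p^{n+1}-p^n}{x^{n+1}-x^n}\geq\gamma_n,\qquad
\ip{p^{n+1}-p^n}{x^{n+2}-x^{n+1}}\geq-\gamma_n-\gamma_{n+1}.
\]
Together with \eqref{eqn:mono}, this yields
\[
H_{n+1,1}-H_{n,1}+(2-\lambda+r)\gamma_n-r(\gamma_n+\gamma_{n+1})\leq0.
\]
In terms of $E_n=H_{n,1}-r\gamma_n$, this is
\begin{equation}\label{eqn:second}
E_{n+1}+(2-\lambda-r)\,\gamma_n\leq E_n.
\end{equation}
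By \eqref{eqn:Hbounds},
\begin{equation}\label{eqn:Ebounds}
\frac{D(1+D)}{2}\|z^{n+1}-z^n\|^2\leq E_n\leq\frac{1+D}{2}\|z^{n+1}-z^n\|^2.
\end{equation}
Since $R_1$ and $R_2$ are Lipschitz, $E_0\leq C\|z^0\|^2$. Since $r<2-\lambda$, \eqref{eqn:second} then gives $\sum_n\gamma_n\leq C\|z^0\|^2$. Summing \eqref{eqn:first} and using \eqref{eqn:Hbounds} with $\kappa=0$ bounds every term in \eqref{eqn:bound} except the increments.

For these, Lemma~\ref{lem:slopes}(b) gives $\sum_n(\|p^n\|^2+\|q^n\|^2)\leq C\|z^0\|^2$. Also $w^n=\theta z^n-\theta p^n-q^n$, so
\[
z^{n+1}=\bigl(1-\lambda(1-\theta)\bigr)z^n-\lambda(\theta p^n+q^n).
\]
If $\theta=1$, this bounds the increments directly. If $\theta<1$, then $|1-\lambda(1-\theta)|<1$, so the recursion gives $\sum_n\|z^n\|^2\leq C\|z^0\|^2$, which also bounds the increments.
\end{proof}
\end{prop}

\subsection{Proof of Prop.~\ref{prop:main}}
(a) We return to the original coordinates and first identify the fixed points. We have $x=J_{\alpha g}(z)$ if and only if $(z-x)/\alpha\in\partial g(x)$. In that case, $U_fU_g(z)=z$ if and only if $J_{\alpha f}(2x-z)=x$, that is, $(x-z)/\alpha\in\partial f(x)$. The fixed points of $U_fU_g$ are therefore the points $x+\alpha v$ with $v\in\partial g(x)$ and $-v\in\partial f(x)$. They exist by Defn.~\ref{def:class}(iv). For each of them, $x$ minimizes $h$, because $v+\rho x$ and $-v-\rho x$ are subgradients at $x$ of the convex functions $\tilde g$ and $f-\frac\rho2\|\cdot\|^2$, whose sum is $h$. The same argument applies to $U_gU_f$, with $x=J_{\alpha f}(z)$.

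By Prop.~\ref{prop:bound}, the sequence $z^n$ is bounded and $\lambda(T(z^n)-z^n)=z^{n+1}-z^n\to0$. It thus has a cluster point $z^*$, which is a fixed point because $T$ is continuous. Now apply Prop.~\ref{prop:bound} with the origin at $z^*$ and with $z^n$ as the starting point:
\[
\sup_{m\geq n}\|z^m-z^*\|^2\leq C\|z^n-z^*\|^2.
\]
The right side tends to zero along a subsequence, so $z^m\to z^*$.

(b) Let $i_{\{0\}}$ be the function that is $0$ at the origin and $\infty$ elsewhere. If $\lambda\geq\Lambda_1$, take $f=\frac s2\|\cdot\|^2$ and $g=i_{\{0\}}$. Then $T=-bI$ in both orderings, and $z^{n+1}=(1-2\lambda/\Lambda_1)z^n$. If $\lambda\geq\Lambda_2$, take $g=-\frac\rho2\|\cdot\|^2$, with $f=\frac\sigma2\|\cdot\|^2$ for $\sigma<\infty$ and $f=i_{\{0\}}$ for $\sigma=\infty$. Then $T=ac\,I$ and $z^{n+1}=(1-2\lambda/\Lambda_2)z^n$. These pairs belong to $\F(\rho,s,\sigma)$, and in each case the factor multiplying $z^n$ is at most $-1$.

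(c) Suppose $\sigma\geq4s$ and $3/2\leq\lambda<\Lambda$. Then $A\leq1/3$, and \eqref{eqn:equiv} gives $b<1/3$, that is, $\alpha s>1/2$. Hence $\alpha\sigma>2$ and $-ac>-a>1/3$, which contradicts \eqref{eqn:equiv}. \qed

\subsection{Discussion: Comparison With Earlier Arguments}\label{sec:discussion}
The splitting $f(x)=\frac12\|x-x_0\|^2+i_K(x)$, with $i_K$ the characteristic function of a subspace and $g$ a finite $1$-weakly convex penalty, is singled out in \cite{BS} as one that their proof does not cover. Here $\rho=s=1$ and $\sigma=\infty$, so the unmodified algorithm converges whenever $\alpha+\lambda<1$. The subspace may be replaced by any non-empty closed convex set.

In Lemma~\ref{lem:normal}(a), the factors have the form $R_1=(1+D)J_1-DI$ and $R_2=(1+D^{-1})J_2-D^{-1}I$, where $J_1$, $J_2$ are proximity operators of convex functions. This is the extended method of \cite{NAG} with step-size ratio $D$, and $\lambda<1-r$ is their condition. Smoothness of $f$ enters by letting us move $D$ from $1/c$ towards $1$.

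We can also compare with the composition rule for conically averaged operators \cite{BDP,GM}, which does not use that the factors are gradients. For $s=\rho<\sigma<\infty$, the maps $U_g/c$ and $U_f(c\,\cdot)$ are conically averaged with constants $1/\Lambda_1$ and $1/\Lambda_2$. The rule then gives convergence for
\[
\lambda<\frac{\Lambda_1\Lambda_2-1}{\Lambda_1+\Lambda_2-2}=1+\frac{\alpha\rho\,(1-\alpha^2\sigma\rho)}{1-\alpha^2\rho^2}.
\]
This bound equals $\Lambda_i-(\Lambda_i-1)^2/(\Lambda_1+\Lambda_2-2)$ for $i=1,2$, so it is strictly below $\Lambda$ unless $\alpha=1/\sqrt{\sigma\rho}$. It also still forces $\alpha\to0$ as $\sigma\to\infty$.

\section{Convergence Speed (Proof of Prop.~\ref{prop:speed})}\label{sec:speed}
We place the origin at the limit $z^*$ and keep the notation of Section~\ref{sec:main}.

\subsection{The Rate of the Increments}
A non-negative, non-increasing, summable sequence is $o(1/n)$. So it is enough to bound $\|z^{n+1}-z^n\|^2$ by a multiple of such a sequence. For $\lambda\geq1$, the sequence $E_n$ serves, by \eqref{eqn:bound}, \eqref{eqn:second} and \eqref{eqn:Ebounds}.

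For $\lambda<1$, we use differences at all lags $m\geq1$. By \eqref{eqn:four},
\[
\ip{p^{n+m}-p^n}{x^{n+m+1}-x^{n+1}}\leq\gamma_{n,n+m+1}+\gamma_{n+m,n+1}.
\]
Applying \eqref{eqn:idA} to these differences and using \eqref{eqn:mono}, we get
\begin{equation}\label{eqn:lag}
H_{n+1,m}-H_{n,m}+(\lambda+r)(\gamma_{n,n+m}+\gamma_{n+m,n})\leq r\,(\gamma_{n,n+m+1}+\gamma_{n+m,n+1}).
\end{equation}
Let $t=r/(\lambda+r)\in(0,1)$, and define
\[
B_n=\sum_{m\geq1}t^m\gamma_{n+m,n},\qquad \tilde E_n=\sum_{m\geq1}t^mH_{n,m}-rtB_n.
\]
The iterates are bounded and $\gamma_{i,j}\leq\ip{p^j-p^i}{x^j-x^i}$, so all series here converge. Multiply \eqref{eqn:lag} by $t^m$ and sum over $m\geq1$. Since $rt^m=(\lambda+r)t^{m+1}$, each term $\gamma_{n,n+m+1}$ on the right cancels a term on the left. Since $\gamma_{n+1,n+1}=0$, the other terms on the right add up to $rtB_{n+1}$. Dropping the leftover term $r\gamma_{n,n+1}\geq0$ on the left, we obtain
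\[
\tilde E_{n+1}\leq\sum_{m\geq1}t^mH_{n,m}-(\lambda+r)B_n\leq\tilde E_n.
\]
Next, apply \eqref{eqn:Hbounds} to each term of $\tilde E_n$, with $\kappa=t\gamma_{n+m,n}$:
\[
\frac{tD(1+D)}{2}\|z^{n+1}-z^n\|^2\leq\tilde E_n\leq\frac{1+D}{2}\sum_{m\geq1}t^m\|z^{n+m}-z^n\|^2.
\]
By the Cauchy-Schwarz inequality, $\sum_n\|z^{n+m}-z^n\|^2\leq m^2\sum_n\|z^{n+1}-z^n\|^2$. Since $\sum_m m^2t^m<\infty$, \eqref{eqn:bound} shows that $\tilde E_n$ is summable. This proves part (a).

\subsection{Linear Convergence}
Let $s>\rho$ and $\sigma<\infty$. By the last assertion of Lemma~\ref{lem:normal}, Lemma~\ref{lem:slopes}(c) applies to $R_1$ or to $R_2$. If it applies to $R_1$, then \eqref{eqn:bound} gives $\sum_n\|z^n\|^2\leq C\|z^0\|^2$. If it applies to $R_2$, then \eqref{eqn:bound} gives such a bound for $u^n$. The bound then holds for $w^n=R_2(u^n)$, and hence for $z^n=w^n-(z^{n+1}-z^n)/\lambda$.

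Any iterate can serve as the starting point. So the tails $\tau_n=\sum_{m\geq n}\|z^m\|^2$ satisfy $\tau_n\leq C\|z^n\|^2=C(\tau_n-\tau_{n+1})$, where we may take $C>1$. Therefore
\[
\|z^n\|^2\leq\tau_n\leq C\,(1-1/C)^n\|z^0\|^2,
\]
which proves part (b). \qed

\section{A Periodic Orbit (Proof of Prop.~\ref{prop:cycle})}\label{sec:cycle}
We first find a cycle for a composition of two projections, and then turn the projections into reflections. The device of projecting onto the convex hull of the orbit of a rotation was used in \cite{GTD} for the heavy-ball method.

Identify $\R^5$ with $\mathbb C\times\mathbb C\times\R$, with inner product $\operatorname{Re}\sum_j\overline{v_j}\,v_j'$. Let $\zeta=e^{i\pi/3}$ and $S=\operatorname{diag}(\zeta,\zeta^2,-1)$, an orthogonal map of order six. Set
\[
z=(80,\ 80,\ 100),\qquad u=(63+21\sqrt3\,i,\ 40+20\sqrt3\,i,\ 50),\qquad w=z+\frac{Sz-z}{\lambda}.
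\]
For $\lambda=2$ we have $w=(60+20\sqrt3\,i,\ 20+20\sqrt3\,i,\ 0)$, and the componentwise products are
\[
\overline{(z-u)}\,u=(-252+1680\sqrt3\,i,\ 400+1600\sqrt3\,i,\ 2500),\qquad
\overline{(u-w)}\,w=(240,\ 400+400\sqrt3\,i,\ 0).
\]
Multiplying the $j$th component by $1-\zeta^{jk}$ and adding the real parts gives the following values.
\[
\begin{array}{c|rrrrr}
k&1&2&3&4&5\\ \hline
\ip{z-u}{u-S^ku}&10394&342&4496&102&554\\
\ip{u-w}{w-S^kw}&1320&360&480&1560&120
\end{array}
\]
All ten entries are positive. By continuity, they remain positive for $\lambda$ in some interval $(\lambda_0,2)$ with $\lambda_0>1$. Fix such a $\lambda$.

Let $\Pi_1$ and $\Pi_2$ be the projections onto the convex hulls of $\{S^ku\}_{k=0}^5$ and $\{S^kw\}_{k=0}^5$. The signs in the table show that $\Pi_1(z)=u$ and $\Pi_2(u)=w$, so
\[
(1-\lambda)z+\lambda\,\Pi_2\Pi_1(z)=Sz.
\]
Both projections commute with $S$. Hence $z^n=S^nz$ is an orbit of $(1-\lambda)I+\lambda\Pi_2\Pi_1$ of period six. Both hulls contain the origin, because $\sum_{k=0}^5S^k=0$. So the origin is a fixed point.

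It remains to find $f$ and $g$. Let $U$ be any map with slopes in $[0,L]$. Then $(I+U)/2=\nabla\psi$ has slopes in $[1/2,(1+L)/2]$. By \eqref{eqn:duality}, the function $\phi=\psi^*-\frac12\|\cdot\|^2$ is differentiable, and $\nabla\phi$ has slopes in $[(1-L)/(1+L),\,1]$. For $\alpha=1$ we have $J_\phi=\nabla\psi$, so $U_\phi=U$. The lower endpoint $(1-L)/(1+L)$ equals $-\rho$ for $L=c$, and $\rho$ for $L=1/c$.

A projection onto a closed convex set has slopes in $[0,1]$. We can therefore choose $g$ and $f$ satisfying (i)--(iii) of Defn.~\ref{def:class}, with $s=\rho$ and $\sigma=1$, such that
\[
U_g=c\,\Pi_1,\quad U_f=\Pi_2(\cdot/c)\quad\text{for \eqref{eqn:DRa}},\qquad\qquad
U_f=\Pi_1/c,\quad U_g=\Pi_2(c\,\cdot)\quad\text{for \eqref{eqn:DRb}}.
\]
In both cases $T=\Pi_2\Pi_1$. Condition (iv) holds because $T$ has a fixed point. Finally, $\Lambda_1=1+\rho>\lambda$ and $\Lambda_2=2>\lambda$. \qed

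\section{Outlook}\label{sec:outlook}
When the strong convexity of one term offsets the weak convexity of the other, the Douglas-Rachford algorithm needs neither smoothness nor modification. For $\lambda<3/2$, and for every $\lambda$ when $\sigma\geq4s$, two scalar examples determine exactly which parameters are safe.

We have not determined the behavior for $\max\{3/2,2-\alpha\rho\}\leq\lambda<\Lambda$, a range that is non-empty only if $\sigma<4s$. We do not claim that the constant $3/2$ is optimal. Prop.~\ref{prop:cycle} shows that it cannot be replaced by $2$, so a complete description of this range would have to account for periodic orbits of non-quadratic problems.

\begin{thebibliography}{99}
\bibitem{BS} \.I.~Bayram and I.~W.~Selesnick, ``The Douglas-Rachford algorithm for weakly convex penalties,'' arXiv:1511.03920, 2015.
\bibitem{BDP} S.~Bartz, M.~N.~Dao and H.~M.~Phan, ``Conical averagedness and convergence analysis of fixed point algorithms,'' \emph{J. Global Optim.}, vol.~82, 2022. arXiv:1910.14185.
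\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{BRT} L.~Brice\~no-Arias, F.~Rold\'an and A.~Taylor, ``Douglas-Rachford algorithm with relaxed resolvents: convergence and tight linear rates,'' arXiv:2611.21377, 2026.
\bibitem{DP} M.~N.~Dao and H.~M.~Phan, ``Adaptive Douglas-Rachford splitting algorithm for the sum of two operators,'' \emph{SIAM J. Optim.}, vol.~29, 2019. arXiv:1809.00761.
\bibitem{EB} J.~Eckstein and D.~P.~Bertsekas, ``On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol.~55, 1992.
\bibitem{EPLP} B.~Evens, P.~Pas, P.~Latafat and P.~Patrinos, ``Convergence of the preconditioned proximal point method and Douglas-Rachford splitting in the absence of monotonicity,'' arXiv:2305.03605, 2023.
\bibitem{GB} P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for Douglas-Rachford splitting and ADMM,'' \emph{IEEE Trans. Automat. Control}, vol.~62, 2017.
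\bibitem{GM} P.~Giselsson and W.~M.~Moursi, ``On compositions of special cases of Lipschitz continuous operators,'' arXiv:1912.13165.
\bibitem{GTD} B.~Goujaud, A.~Taylor and A.~Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' arXiv:2307.11291, 2023.
\bibitem{GH} K.~Guo and D.~Han, ``A note on the Douglas-Rachford splitting method for optimization problems involving hypoconvex functions,'' \emph{J. Global Optim.}, vol.~72, 2018.
\bibitem{GHY} K.~Guo, D.~Han and X.~Yuan, ``Convergence analysis of Douglas-Rachford splitting method for `strongly + weakly' convex programming,'' \emph{SIAM J. Numer. Anal.}, vol.~55, 2017.
\bibitem{LRP} L.~Lessard, B.~Recht and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, 2016.
\bibitem{LP} G.~Li and T.~K.~Pong, ``Douglas-Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems,'' \emph{Math. Program.}, vol.~159, 2016.
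\bibitem{LM} P.-L.~Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16, 1979.
\bibitem{MSMC} T.~M\"ollenhoff, E.~Strekalovskiy, M.~Moeller and D.~Cremers, ``The primal-dual hybrid gradient method for semiconvex splittings,'' \emph{SIAM J. Imaging Sci.}, vol.~8, 2015.
\bibitem{NAG} M.~Nilsson, A.~{\AA}kerman and P.~Giselsson, ``Extending Douglas-Rachford splitting for convex optimization,'' arXiv:2511.19637, 2025.
\bibitem{San} M.~Santamaria, ``Sharp convergence of extended Douglas-Rachford splitting with variable relaxation,'' arXiv:2611.29137, 2026.
\bibitem{TP} A.~Themelis and P.~Patrinos, ``Douglas-Rachford splitting and ADMM for nonconvex optimization: tight convergence results,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
\bibitem{ZF} G.~Zames and P.~L.~Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, 1968.
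\end{thebibliography}

\end{document}
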